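# On the Fourth-Root Threshold for Elicitability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mode has convex level sets but is not elicitable, and the modal interval is elicitable but not identifiable. We show that, for measures of location, such cases are decided by how fast the functional can be estimated. Let $R_n$ be its minimax error from $n$ observations under the usual curvature condition. A continuous, translation equivariant functional with convex level sets is locally elicitable by a loss of finite variance if and only if $\sum_n R_n^4<\infty$. When the sum diverges, no continuous intermediate functional of any finite dimension helps. Identifiability with finite variance is equivalent to $R_n=O(n^{-1/2})$. Under integrability alone, elicitability forces $R_n=o(n^{-1/5})$ and identifiability forces $R_n=o(n^{-1/3})$. The mode and the modal interval lie exactly on these two boundaries.

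## 1 Introduction

A loss function elicits a statistical functional when the true value of the functional minimizes the expected loss. Such losses let us rank point forecasts and estimate by empirical risk minimization (Gneiting 2011), so it is a basic problem to decide which functionals have one.

Osband (1985) observed that the level sets of an elicitable functional are convex. The condition is also sufficient for real functionals that are nowhere locally constant and continuous in total variation on all bounded densities. Elicitability then essentially coincides with identifiability, the existence of an unbiased estimating equation (Lambert et al. 2008; Steinwart et al. 2014).

Two classical measures of location fall outside this theory. The mode has convex level sets and is not elicitable (Heinrich 2014), even among densities with one local maximum (Heinrich-Mertsching and Fissler 2022). The midpoint of the modal interval is elicitable, yet Dearborn and Frongillo (2020) showed that neither it nor the mode is a function of a finite-dimensional identifiable functional. They also found the modal midpoint hard to estimate in simulations, and suggested that the two difficulties are related. To our knowledge, no general criterion accounts for these examples.

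We give one for all measures of location that are continuous under smooth perturbations of the density, as both examples are. Such a functional is locally elicitable with finite variance exactly when its level sets are locally convex and its minimax errors satisfy $\sum_n R_n^4<\infty$. Given convex level sets, the same sum decides indirect elicitability, so the elicitation complexity is either one or infinite. Identifiability corresponds in the same way to the root-$n$ rate.

It is familiar that a loss with quadratic curvature gives the rate $n^{-1/4}$ under entropy conditions (van der Vaart and Wellner 1996, Section 3.2). Our contributions are the exact threshold, the converse that a fast enough estimator implies the existence of a loss, and the proof that extra report dimensions do not help. Section 4 applies the results to the mode and modal interval. We close with open questions.

## 2 Setting

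A *property* is a map $\Gamma$ from a class $\mathcal P$ of probability distributions to a report space.

**Definition 1 (Elicitation and identification).** A loss $L$ *elicits* $\Gamma$ if $\Gamma(P)$ is the unique minimizer of $r\mapsto E_PL(r,Y)$ for every $P\in\mathcal P$. A function $V$ with values in $\mathbb R^k$ *identifies* $\Gamma:\mathcal P\to\mathbb R^k$ if $E_PV(r,Y)=0$ exactly when $r=\Gamma(P)$. We say $L$ has *$s$ moments* if $E_P|L(r,Y)|^s<\infty$ for all $r$ and $P$, and likewise for $V$.

One moment is the customary assumption, and two moments means finite variance. We assume no regularity in $r$.

**Definition 2 (Indirect versions).** Suppose $\Gamma=f\circ\hat\Gamma$, where $\hat\Gamma:\mathcal P\to\mathbb R^k$ for some finite $k$ and $f$ is arbitrary. Then $\Gamma$ is *indirectly identifiable* if $\hat\Gamma$ is identifiable. It is *indirectly elicitable* if $\hat\Gamma$ is elicitable and *mixture continuous*, that is, continuous on every finite-dimensional affine slice of $\mathcal P$.

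Some restriction on $\hat\Gamma$ is needed, since one real number can encode a whole distribution (Frongillo and Kash 2021). Mixture continuity holds for every single-valued property elicited by a finite convex loss on $\mathbb R^k$. Unlike identifiability, it also admits the modal midpoint.

Let $\mathcal D$ be the smooth, compactly supported probability densities on $\mathbb R$, with the topology inherited from the test functions $C_c^\infty(\mathbb R)$. Write $\tau_aq=q(\cdot-a)$.

**Definition 3 (Location property).** Let $\mathcal P\subseteq\mathcal D$ be open and translation invariant. A *location property* is a continuous $\Gamma:\mathcal P\to\mathbb R$ with $\Gamma(\tau_aq)=\Gamma(q)+a$. It has *convex level sets* if it is constant on each segment in $\mathcal P$ whose endpoints have the same value.

The topology is very fine, so continuity is a weak requirement. The mode is a location property on the densities with a unique global maximum at which $q''<0$. So is the *modal midpoint*, the maximizer of $r\mapsto\int_{r-\varepsilon}^{r+\varepsilon}q$, where that maximum is unique and nondegenerate. Means, quantiles and expectiles are further examples.

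From now on $\Gamma$ is a location property with convex level sets, and $p\in\mathcal P$ is fixed with $\Gamma(p)=0$. *Locally* means on some neighborhood of $p$. We call Schwartz distributions *generalized functions*. For a generalized function $\psi$ and a test function $h$, put
$$g_h(r)=\langle\psi(\cdot-r),h\rangle .$$
This is smooth in $r$ and linear in $h$.

**Lemma 1.** *There are a generalized function $\psi$, unique up to a positive factor, a convex neighborhood $U$ of $p$, and an open interval $I\supseteq\Gamma(U)$ such that*
$$\operatorname{sign}g_q(r)=\operatorname{sign}(\Gamma(q)-r)\qquad(q\in U,\ r\in I).\tag{1}$$
*For every $B$ there are densities $q_0$ arbitrarily close to $p$ that are positive on $[-B,B]$ and satisfy $g_{q_0}(0)=0>g_{q_0}'(0)$.*

The proof, in Appendix A, is a separation argument like those of Weber (2006) and Steinwart et al. (2014). We call $\psi$ the *score* of $\Gamma$, and write $\rho$ for an antiderivative of $\psi$. The mean has $\psi(y)=y$. The modal midpoint has $\psi=\delta_\varepsilon-\delta_{-\varepsilon}$, and the mode has $\psi=-\delta_0'$. Conversely, any $\psi$ and $p$ with $g_p(0)=0>g_p'(0)$ define a location property near the translates of $p$, by the implicit function theorem.

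Equation (1) extends $\Gamma$ canonically to every density for which $g_q$ changes sign once in a window. We measure the difficulty of estimation on the densities for which it does so at a definite slope.

**Definition 4 (Estimation rate).** For $A\ge2$, let $\mathcal M_A$ consist of the $q\in\mathcal D$, supported in $[-A,A]$ and bounded by $A$, for which some $\theta=\theta(q)\in[-1/A,1/A]$ satisfies
$$(\theta-r)\,g_q(r)\ge(\theta-r)^2/A\qquad(|r|\le2/A).$$
Let $N(t)$ be the least $n\ge1$ for which some estimator from $n$ independent observations is within $t$ of $\theta(q)$ with probability at least $3/4$, for all $q\in\mathcal M_A$. Let $R_n=\inf\{t>0:N(t)\le n\}$. Conditions on $R_n$ are understood to hold for every $A$.

This is the standard curvature condition of M-estimation. For the median it asks for mass near the median, and for the mode it asks for an at least quadratic peak. No bound on derivatives is imposed. That matters, because under enough smoothness even the mode can be estimated at nearly the root-$n$ rate (Romano 1988).

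## 3 Characterization

We begin with an estimator that shows where the fourth root comes from. Let $u_t$ be the uniform density on $[-t,t]$, and let $\varphi_t=u_{t/2}*u_{t/4}*\cdots$. This is a smooth even density on $[-t,t]$, with $\varphi_t(y)=\varphi_1(y/t)/t$. Define
$$\sigma_B(t)=\|\psi*\varphi_t\|_{L^2[-B,B]}.$$

**Lemma 2.** *For $t\le1/(4A)$ we have $N(3t)\le1+32A^3\sigma_{A+1}(t)^2/t^2$.*

*Proof.* At each $r\in t\mathbb Z$ with $|r|\le2/A-t$, compute the sample mean of $(\psi*\varphi_t)(Y-r)$. Its expectation is $(g_q*\varphi_t)(r)$, and its variance is at most $A\sigma_{A+1}(t)^2/n$. If $|r-\theta|\ge2t$, the expectation has the sign of $\theta-r$ and magnitude at least $|r-\theta|/(2A)$.

By Chebyshev's inequality, summed over these $r$, all their signs are correct except with probability $8A^3\sigma_{A+1}(t)^2/(nt^2)$. When they are, the first grid point with a nonpositive sample mean is within $3t$ of $\theta$. ∎

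If $\rho$ is locally square integrable, then $\sigma_B(t)=O(1/t)$, and the lemma gives $R_n=O(n^{-1/4})$. Our main result sharpens this to a necessary and sufficient condition.

**Theorem 1.** *For a location property with convex level sets, the following are equivalent.*

1. *It is locally elicitable by a loss of finite variance.*
2. *It is locally indirectly elicitable by a loss of finite variance.*
3. $\sum_nR_n^4<\infty$.

*If it is locally elicitable with one moment, or locally indirectly elicitable with $s>1$ moments, then $R_n=o(n^{-1/5})$.*

**Theorem 2.** *For a location property with convex level sets, the following are equivalent.*

1. *It is locally identifiable with finite variance.*
2. *It is locally indirectly identifiable with finite variance.*
3. $R_n=O(n^{-1/2})$.

*If it is locally indirectly identifiable with one moment, then $R_n=o(n^{-1/3})$.*

Theorem 2 is in the spirit of the link between root-$n$ estimation and influence functions (van der Vaart 1991). We prove both theorems by translating each side into a statement about the score. The first proposition does this for rates.

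**Proposition 1.**

- (a) *$\sum_nR_n^4<\infty$ if and only if $\rho\in L^2_{\rm loc}$.*
- (b) *For $0<\beta\le1/2$, we have $R_n=O(n^{-\beta})$ if and only if $\sigma_B(t)=O(t^{1-1/(2\beta)})$ as $t\to0$ for every $B$. For $\beta=1/2$ this says $\psi\in L^2_{\rm loc}$. For $\beta<1/2$ the equivalence also holds with $o$ in place of $O$.*
- (c) *If $\rho\in L^1_{\rm loc}$ then $R_n=o(n^{-1/5})$. If $\psi\in L^1_{\rm loc}$ then $R_n=o(n^{-1/3})$.*

The lower bounds use two-point tests, as in Donoho and Liu (1991). A perturbation of width $t$ can move $\theta$ by about $t$ while changing the density by only $t/\sigma_B(t)$ in $L^2$. The difficulty is that rougher parts of $\psi$, at nearby points or finer scales, may push the perturbed density out of $\mathcal M_A$. A weighted maximum over locations and a recursion over scales control this effect.

The second proposition concerns losses, and needs only a small family of densities. Let $q\in U$ be positive on a compact interval $J$, with $\Gamma(q)=0$. Let $X$ be the space of smooth functions supported in $J$ with integral zero. A *cell over $J$* is a set $\{q+h:h\in X,\ \|h\|_{C^m}<c\}$ contained in $U$, for some $m$ and $c>0$.

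**Proposition 2.** *Let $W$ be a cell over $J$, and let $1\le s<\infty$.*

- (a) *If $\Gamma$ is indirectly identifiable on $W$ with $s$ moments, then $\psi\in L^s_{\rm loc}(\operatorname{int}J)$.*
- (b) *If $\Gamma$ is indirectly elicitable on $W$ with $s>1$ moments, or elicitable on $W$ with $s=1$ moment, then $\rho\in L^s_{\rm loc}(\operatorname{int}J)$.*

Part (a) is the kernel argument of Dearborn and Frongillo (2020). Part (b) is the main step. Lower bounds without identifiability are known for convex losses (Finocchiaro et al. 2021) and, for central moments, for smooth losses and report maps (Jia 2026). Here neither the loss nor the intermediate property need be differentiable, convex or equivariant.

We outline the argument, which appears in full in Appendix A. The Borsuk–Ulam theorem shows that the level sets of $\hat\Gamma$ have finite codimension. This lets us move a supergradient of the Bayes risk for a positive time, always in the direction of the score at the current value of $\Gamma$. The supergradients stay bounded in $L^s$, so certain weighted integrals of translates of $\psi$ lie in $L^s$. Averaging over translations removes the unknown weights and leaves $\rho$.

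*Proof of Theorems 1 and 2.* By Lemma 1, every neighborhood of $p$ contains a cell over each interval $[-B,B]$. Propositions 2 and 1 therefore give $2\Rightarrow3$ and the last assertion of each theorem. The implications $1\Rightarrow2$ are immediate.

If $\sum R_n^4<\infty$, then $\rho\in L^2_{\rm loc}$. The loss $L(r,y)=\rho(y-r)$, $r\in I$, has finite variance, and its expectation under $q$ has derivative $-g_q(r)$. By (1) it elicits $\Gamma$ on $U$. If $R_n=O(n^{-1/2})$, then $\psi\in L^2_{\rm loc}$, and $V(r,y)=\psi(y-r)$ identifies $\Gamma$ on $U$. ∎

The necessity of the fourth-root condition does not depend on equivariance. A version of it holds on any outcome space, as we prove in Appendix A.

**Theorem 3.** *Let $\mathcal Q$ be a convex class of distributions on any measurable space, with densities at most $1$ with respect to a $\sigma$-finite measure $\nu$. Let $\Theta:\mathcal Q\to\mathbb R$ be nonconstant, with*
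$$|\Theta((1-\lambda)P+\lambda Q)-\Theta(P)|\le K\lambda\qquad(P,Q\in\mathcal Q,\ 0\le\lambda\le1).$$
*Suppose $\Theta$ is elicited by a jointly measurable loss with $\sup_r\|L(r,\cdot)\|_{L^2(\nu)}<\infty$. Let $N(r,t)$ be the sample size needed to test $\Theta\le r-t$ against $\Theta\ge r+t$ with error probabilities at most $1/4$. Then $\int_0^1t^3N(r,t)\,dt<\infty$ for a dense set of $r$ in the range of $\Theta$.*

The integral corresponds to the sum in Theorem 1, because
$$\sum_nR_n^4=4\int_0^\infty t^3\,(N(t)-1)\,dt.\tag{2}$$

## 4 Implications for the Mode and Modal Interval

Scaling gives $\sigma_B(t)\asymp t^{-1/2}$ for the modal midpoint, when $B>\varepsilon$, and $\sigma_B(t)\asymp t^{-3/2}$ for the mode. Proposition 1 then gives the rates below. The last two are exact in the sense that $O$ holds and $o$ fails. The final two columns assume only one moment.

| Property | $\rho$ | Rate | Elicitable | Indirectly identifiable |
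|---|---|---|---|---|
| Mean | $y^2/2$ | $n^{-1/2}$ | yes | yes |
| Median | $\lvert y\rvert$ | $n^{-1/2}$ | yes | yes |
| Modal midpoint | $\mathbf 1\{\lvert y\rvert>\varepsilon\}$ | $n^{-1/3}$ | yes | no |
| Mode | $-\delta_0$ | $n^{-1/5}$ | no | no |

These rates are classical (Chernoff 1964; Has'minskii 1979; Kim and Pollard 1990). By Theorems 1 and 2, they alone determine every entry to their right. In particular, the modal midpoint is elicitable because the cube-root rate beats the fourth root. It is not indirectly identifiable because that would require beating the cube root.

Dearborn and Frongillo (2020) asked about densities with a unique local maximum, and about intermediate properties that are continuous or elicited by convex losses. Since Proposition 2 needs only one cell, it applies to these questions too.

**Corollary 1.** *On the smooth log-concave densities with a unique local maximum, neither the mode nor the modal midpoint is indirectly identifiable. On this class the mode is not elicitable, and it is not indirectly elicitable with $s$ moments for any $s>1$.*

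*Proof.* Take $q(y)\propto\exp(-1/(c^2-y^2))$ on $(-c,c)$, with $c>\varepsilon$. Let $J\subset(-c,c)$ contain $\pm\varepsilon$ in its interior. Since $(\log q)''<0$ on $J$, a small cell around $q$ lies in the class. Neither $\delta_0'$, $\delta_0$ nor $\delta_\varepsilon-\delta_{-\varepsilon}$ is a function, so Proposition 2 applies. ∎

The exponents under one moment cannot be improved. Take $p$ to be the density in this proof, and let $\rho(y)=|y|^\gamma/\gamma$ with $-1<\gamma<1/2$ and $\gamma\ne0$. Then $\sigma_B(t)\asymp t^{\gamma-1/2}$, so the rate is $n^{-1/(3-2\gamma)}$. All these properties are locally elicitable with one moment, and the exponent tends to $1/5$ as $\gamma\downarrow-1$. Those with $\gamma>0$ are locally identifiable with one moment, and the exponent tends to $1/3$ as $\gamma\downarrow0$.

Nor can the sum in Theorem 1 be replaced by $R_n=O(n^{-1/4})$. For small $c>0$, let
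$$\rho(y)=y^2+c\sum_{j\ge1}\cos(2^jy),$$
understood as a generalized function. Here $\sigma_B(t)=O(1/t)$, so $R_n=O(n^{-1/4})$. By the Riemann–Lebesgue lemma $\rho$ is not locally integrable, so this property is not locally elicitable even with one moment.

## 5 Discussion

Our characterization is local and concerns real measures of location. Theorem 3 extends its necessary half, but we do not know what should replace equivariance in a general converse. For location in $\mathbb R^d$, an integrability condition on the vector score must presumably accompany the rate condition.

One endpoint also remains. For indirect elicitation with exactly one moment, our proof shows only that $\rho$ is a measure, and we do not know whether it must be a function. Finally, properties without convex level sets can have finite elicitation complexity greater than one, as the variance does. It would be interesting to know how far estimation rates constrain them.

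## Appendix A: Omitted Proofs

The letter $C$ denotes constants that may change from line to line.

### Proof of Lemma 1

Let $U_0\subseteq\mathcal P$ be a convex open neighborhood of $p$. A continuous function on an interval whose level sets are intervals is monotone. So $\Gamma$ is monotone along segments, and the sets $U_\pm=\{q\in U_0:\pm\Gamma(q)>0\}$ are convex and open. They contain $p_\pm=\tau_{\pm b}p$ for small $b>0$.

Choose $n$ so that $p$ and $p_\pm$ are supported in $(-n,n)$, and choose $w\in U_0$ positive on $[-n,n]$. Let $E$ be the span of $w$ and the smooth functions supported in $[-n,n]$. The cones $C_\pm=E\cap\mathbb R_{>0}U_\pm$ are convex and disjoint. They have the interior points $p_\pm+\lambda w$ for small $\lambda>0$. The Hahn–Banach theorem gives a nonzero continuous linear form $\psi_n$ on $E$ with $\pm\psi_n\ge0$ on $C_\pm$, strictly on the interiors.

In fact the inequalities are strict throughout. If $q\in C_+$ had $\psi_n(q)=0$, adding a small multiple of an interior point of $C_-$ would give a point of $C_+$ with negative value. The same argument applies to $C_-$.

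If $q\in U_0$ is supported in $(-n,n)$ and $\Gamma(q)=0$, its small translates to the right and left lie in $C_+$ and $C_-$, so $\psi_n(q)=0$. Hence $\psi_n(q)$ has the sign of $\Gamma(q)$ for all $q\in U_0$ supported in $(-n,n)$.

Normalize $\psi_n(p_+)=1$. The mixture weights at which $\Gamma$ vanishes on segments ending at $p_\pm$ then determine $\psi_n(p_-)$, and next every $\psi_n(q)$. These $q$ span $C_c^\infty(-n,n)$. So the $\psi_n$ agree and define $\psi$, and the same reasoning gives uniqueness. Translation is jointly continuous on test functions, so $\tau_{-r}q\in U_0$ for $(q,r)$ near $(p,0)$. Since $g_q(r)=\langle\psi,\tau_{-r}q\rangle$, this gives (1).

For the last assertion, let $k$ be a smooth density supported near $0$, nondecreasing to the left of $0$ and nonincreasing to the right. By (1), $g_p(-a)$ has the sign of $a$. Therefore
$$g_{k*p}'(0)=\int k'(a)g_p(-a)\,da<0.$$
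Squeezing the left or right half of $k$ makes $g_{k*p}(0)=\int k(a)g_p(-a)\,da$ positive or negative. A mixture of two such kernels makes it zero. Now mix $k*p$ with a small amount of a density positive on $[-B-1,B+1]$, and translate the resulting simple root back to $0$. ∎

### Proof of Proposition 1

*Upper bounds.* Let $\chi$ be a test function equal to $1$ on $[-A-2,A+2]$, and put $\xi=\chi\psi=(\chi\rho)'-\chi'\rho$. By Plancherel's theorem,
$$\sigma_{A+1}(t)^2\le C\int|\hat\xi(\omega)|^2\,|\hat\varphi_1(t\omega)|^2\,d\omega .$$
Since $\hat\varphi_1$ decays rapidly, $\int_0^1t|\hat\varphi_1(t\omega)|^2dt\le C/(1+\omega^2)$. If $\rho\in L^2_{\rm loc}$, it follows that $\int_0^1t\,\sigma_{A+1}(t)^2dt<\infty$. Lemma 2 and (2) then give $\sum R_n^4<\infty$.

If $\rho\in L^1_{\rm loc}$, the Riemann–Lebesgue lemma gives $\hat\xi(\omega)=o(|\omega|)$, so $\sigma_{A+1}(t)^2=o(t^{-3})$. If $\psi\in L^1_{\rm loc}$, it gives $\hat\xi(\omega)=o(1)$, so $\sigma_{A+1}(t)^2=o(t^{-1})$. Lemma 2 now yields (c), and it also yields the "if" parts of (b).

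*Lower bounds.* Fix $B\ge2$. Generalized functions have finite order on compact sets, so $\sigma_{B+2}(t)\le Ct^{-m}$ for $t\le1$. Here $m\ge2$ can be taken as large as we like.

Take $q_0$ from Lemma 1, positive on $[-B-3,B+3]$. Choose $A$ so large that, with $a=2/A$:

- $a\le1/m$ and $-g_{q_0}'\ge4/A$ on $[-2a,2a]$;
- $q_0\le A/4$, and $q_0$ is supported in $[-A+1,A-1]$.

Put $\Lambda(h)=\sup_{0<|r|\le a}|g_h(r)-g_h(0)|/|r|$.

**Claim 1.** *For $0<z\le1/(3A)$ and every test function $h$ supported in $[-B-2,B+2]$,*
$$|\langle\psi,h\rangle|\le Cz\Big(\sqrt{N(z)}\,\|h\|_2+\|h\|_\infty+\Lambda(h)\Big).$$

We may assume $\langle\psi,h\rangle\ne0$. The density $q_1=\tau_{3z}q_0$ lies in $\mathcal M_A$, with $\theta(q_1)=3z$. Let $c=g_{q_1}(0)/\langle\psi,h\rangle$, so that $|c|\le Cz/|\langle\psi,h\rangle|$. Then
$$g_{q_1-ch}(r)=\big(g_{q_1}(r)-g_{q_1}(0)\big)-c\big(g_h(r)-g_h(0)\big).$$

Suppose $|c|$ times the bracket in the claim is below a small constant $c_0$, depending only on $q_0$, $A$ and $B$. Then $0\le q_1-ch\le A/2$, its integral lies in $[1/2,2]$, and $-r\,g_{q_1-ch}(r)\ge2r^2/A$ for $|r|\le a$. So its normalization $q_2$ lies in $\mathcal M_A$, with $\theta(q_2)=0$.

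Since $q_1$ is bounded below on $[-B-2,B+2]$, the chi-square divergence of $q_2$ from $q_1$ is at most $Cc^2\|h\|_2^2\le Cc_0^2/N(z)$. The two laws of a sample of size $N(z)$ are then at total variation distance less than $1/2$. No estimator can be within $z$ of $\theta$ with probability $3/4$ under both. This contradicts the definition of $N(z)$ and proves the claim.

**Claim 2.** *For some $\kappa>0$ and all $t\le a$,*
$$\sigma_B(t)\le C\sum_{i\ge0}2^{-(m+1)i}\Big(1+2^{-i}t\sqrt{N(\kappa2^{-i}t)}\Big).$$

Let $B\le b\le B+1$, and take $h=\varphi_t*f$ with $f$ a unit vector of $L^2[-b,b]$. Then $\|h\|_2\le1$, $\|h\|_\infty\le Ct^{-1/2}$, and
$$g_h(r)=\int(\psi*\varphi_t)(y-r)f(y)\,dy.$$
Hence $|g_h(r)|\le\sigma_{b+|r|}(t)$. The identity $\varphi_t=u_{t/2}*\varphi_{t/2}$ also gives $|g_h'(r)|\le2\sigma_{b+2t}(t/2)/t$ for $|r|\le t$.

Apply Claim 1 with $z=\kappa t$, where $\kappa\le1/6$, and maximize over $f$. With $C$ independent of $\kappa$,
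$$\sigma_b(t)\le C\big(1+t\sqrt{N(\kappa t)}\big)+C\kappa\Big(\sigma_{b+2t}(t/2)+\sup_{t\le r\le a}\frac tr\,\sigma_{b+r}(t)\Big).\tag{3}$$

Define
$$H(t)=\max_{B\le b\le B+2}t^{m(b-B)}\sigma_b(t).$$
The terms with $b\ge B+1$ are bounded by a constant. For $b\le B+1$ we have
$$t^{m(b-B)}\sigma_{b+2t}(t/2)\le4^mt^{-2mt}H(t/2)\le CH(t/2).$$
By convexity, $t^{-mr}\le1+mr/t$ when $0\le mr\le1$. So for $t\le r\le a$,
$$t^{m(b-B)}\,\frac tr\,\sigma_{b+r}(t)\le(1+m)H(t).$$
Thus (3) gives $H(t)\le C(1+t\sqrt{N(\kappa t)})+C\kappa(H(t)+H(t/2))$. For $\kappa$ small enough,
$$H(t)\le C\big(1+t\sqrt{N(\kappa t)}\big)+2^{-m-1}H(t/2).$$
Iterate this inequality. The remainder tends to zero because $H(t)\le Ct^{-m}$. Since $\sigma_B\le H$, the claim follows.

Taking $m\ge1/\beta$ in Claim 2 proves the "only if" parts of (b). For $\beta=1/2$, boundedness of every $\sigma_B$ is equivalent to $\psi\in L^2_{\rm loc}$, by weak compactness.

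For (a), assume $\sum R_n^4<\infty$ and let $t_j=2^{-j}$. By (2) and the monotonicity of $N$, the sequence $t_j^2\sqrt{N(\kappa t_j)}$ is square summable. By Claim 2, so is $c_j=t_j\sigma_B(t_j)$.

For a test function $\chi$ supported in $(-B+1,B-1)$, put
$$\Delta_j=\chi\cdot(\psi*\varphi_{t_j}-\psi*\varphi_{2t_j})=\chi\cdot\big((\delta_0-u_{t_j})*\psi*\varphi_{t_j}\big).$$
The measure $\delta_0-u_t$ is the second derivative of $-(t-|y|)_+^2/(4t)$, whose $L^1$ norm is $t^2/6$. Hence, in Sobolev norms, $\|\Delta_j\|_{L^2}\le Cc_j/t_j$ and $\|\Delta_j\|_{H^{-2}}\le Cc_jt_j$. For $i\le j$,
$$|\langle\Delta_i,\Delta_j\rangle_{H^{-1}}|\le\|\Delta_i\|_{L^2}\|\Delta_j\|_{H^{-2}}\le C\,2^{i-j}c_ic_j .$$
So $\sum_{j\ge1}\Delta_j$ converges in $H^{-1}$. Its sum differs from $\chi\psi$ by a test function, and thus $\chi\psi\in H^{-1}$. As $B$ and $\chi$ were arbitrary, $\rho\in L^2_{\rm loc}$. ∎

### Proof of Proposition 2

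(a) Let $q$ be the center of $W$, and let $r=\hat\Gamma(q)$. The components of $V(r,\cdot)$ lie in $L^s(J)$. If $h\in X$ and $\int V(r,y)h(y)\,dy=0$, then $\hat\Gamma(q+\lambda h)=r$ for small $\lambda$. Hence $\Gamma(q+\lambda h)=0$, and $\langle\psi,h\rangle=0$ by (1). On the interior of $J$, the score is therefore a linear combination of $1$ and these components.

(b) Fix a small $\eta>0$, and shrink $W$ so that $|\Gamma|\le\eta$ on it. Let $s'$ be the exponent conjugate to $s$. For $x\in W$ define
$$\Phi(x)=-\min_rE_xL(r,Y).$$
This function is convex and lower semicontinuous, with subgradient $-L(\hat\Gamma(x),\cdot)\in L^s(J)$ at $x$. The relatively closed sets
$$\{x\in W:\Phi(x')\ge\Phi(x)-M\|x'-x\|_{s'}\text{ for all }x'\in W\},\qquad M\in\mathbb N,$$
therefore cover $W$. Since $X$ is a Fréchet space, Baire's theorem shows that one of them contains an open ball $W'$ of some $C^m$ norm, which we write $\|\cdot\|$. Every subgradient $\xi$ at a point of $W'$ then satisfies
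$$|\xi(h)|\le M\|h\|_{s'}\qquad(h\in X).\tag{4}$$

For $x\in W'$ let
$$B_x=\{v\in X:x\pm v\in W',\ \hat\Gamma(x\pm v)=\hat\Gamma(x)\}.$$
The level sets of $\hat\Gamma$ are convex. Because minimizers are unique, $\Phi$ is affine on a segment $[x-v,x+v]\subset W'$ exactly when $v\in B_x$. Also $g_v(\Gamma(x))=0$ for $v\in B_x$, by (1) and $\Gamma=f\circ\hat\Gamma$.

Call a pair $(x,S)$ *rigid* if $x\in W'$, $S$ is a finite-dimensional subspace of $X$, and $B_x\cap S=\{0\}$. If $\dim S>k$, the Borsuk–Ulam theorem gives a small nonzero $v\in S$ with $\hat\Gamma(x+v)=\hat\Gamma(x-v)$. Then $v\in B_x$ by convexity of the level sets. We can thus choose a rigid pair $(x_0,S)$ of maximal dimension $j\le k$.

**Claim 3.** *There is a closed ball $D\subset W'$ about $x_0$ in $x_0+S$ with the following property. For each $h\in X$ there is a constant $C_h$ such that, for every $x\in D$, we have $h-cv\in S$ for some $v\in B_x$ and $|c|\le C_h$.*

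Choose $R>0$ so that $W'$ contains the closed ball of radius $2R$ about $x_0$. By compactness and mixture continuity, there is a ball $D$ of radius at most $R$ such that, for $x\in D$, the set $B_x\cap S$ contains no vector of norm $R/(j+1)$.

Let $h\notin S$, let $E=S+\mathbb Rh$, and let $x\in D$. Consider the compact convex set
$$F=\{x'\in x+E:\|x'-x\|\le R,\ \hat\Gamma(x')=\hat\Gamma(x)\}.$$
By maximality of $j$, all its extreme points are at distance $R$ from $x$. By Carathéodory's theorem, $x$ is a convex combination of at most $j+2$ of them. One of these, $x'$, has weight at least $1/(j+2)$. So $v=(x'-x)/(j+1)$ lies in $B_x$.

The pairs $(x,v)$ with $x\in D$, $v\in B_x\cap E$ and $\|v\|=R/(j+1)$ form a compact set, on which $v\notin S$. The coefficient of $h$ in $v$ is therefore bounded away from zero. This proves the claim.

**Claim 4.** *There are $T>0$ and a nondecreasing function $\theta:[0,T]\to[-\eta,\eta]$ such that*
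$$\Big|\int_t^{t'}g_h(\theta(u))\,du\Big|\le2M\|h\|_{s'}\qquad(h\in X,\ 0\le t\le t'\le T).$$

By rigidity, $(x_0,\Phi(x_0))$ is an extreme point of the epigraph of $\Phi$ over $D$. It can thus be strictly separated from the convex hull of the part of the epigraph over the boundary of $D$. This gives a linear form $\zeta_0$ on $S$ such that, for every $\zeta$ near $\zeta_0$, all minimizers of $\Phi(x)-\zeta(x-x_0)$ on $D$ lie in its relative interior. If $S=\{0\}$, this is automatic.

Take $T$ small and $\lambda=T/n$. For $i=0,\dots,n$, let $x_i$ be such a minimizer for $\zeta_i$, and set
$$\theta_i=\Gamma(x_i),\qquad\zeta_{i+1}(h)=\zeta_i(h)+\lambda g_h(\theta_i)\quad(h\in S).$$
We can choose $T$ independently of $n$ so that every $\zeta_i$ stays near $\zeta_0$. By the Hahn–Banach theorem, $\zeta_i$ extends to a subgradient $\xi_i$ of $\Phi$ at $x_i$, defined on all of $X$. Monotonicity of subgradients and $g_{x_i}(\theta_i)=0$ give
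$$0\le(\xi_{i+1}-\xi_i)(x_{i+1}-x_i)=\lambda g_{x_{i+1}}(\theta_i).\tag{5}$$
By (1), it follows that $\theta_{i+1}\ge\theta_i$. Since $g_{x_{i+1}}(\theta_{i+1})=0$, the right side of (5) is at most $C\lambda(\theta_{i+1}-\theta_i)$.

Consider the error
$$e_i(h)=(\xi_{i+1}-\xi_i)(h)-\lambda g_h(\theta_i),$$
which vanishes on $S$. If $v\in B_{x_i}$, then $\xi_i$ is also a subgradient at $x_i\pm v$. Monotonicity at these two points, together with $g_v(\theta_i)=0$, gives
$$|e_i(v)|\le(\xi_{i+1}-\xi_i)(x_{i+1}-x_i)\le C\lambda(\theta_{i+1}-\theta_i).$$
By Claim 3, $\sum_{i<n}|e_i(h)|\le2\eta CC_h\lambda$ for each $h\in X$. This tends to zero as $n\to\infty$.

By Helly's selection theorem, a subsequence of the functions $u\mapsto\theta_{\lfloor u/\lambda\rfloor}$ converges pointwise to a nondecreasing $\theta$. Along this subsequence,
$$\int_t^{t'}g_h(\theta(u))\,du=\lim\big(\xi_{\lfloor t'/\lambda\rfloor}-\xi_{\lfloor t/\lambda\rfloor}\big)(h).\tag{6}$$
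The claim now follows from (4).

We next average over translations. Let $J'$ consist of the points of $J$ at distance more than $2\eta$ from its endpoints. Let $h\in X$ be supported in $J'$, and let $0<b<\eta$. Since $g_{\tau_ah}(r)=g_h(r-a)$,
$$T\langle\rho-\tau_b\rho,h\rangle=T\int_0^bg_h(r)\,dr=\int_{-2\eta}^{\eta}\int_0^T\mathbf 1\{a\le\theta(u)\le a+b\}\,g_{\tau_ah}(\theta(u))\,du\,da.\tag{7}$$
Because $\theta$ is monotone, the inner integral runs over an interval. Claim 4 thus bounds (7) by $6\eta M\|h\|_{s'}$.

Average over $b$ against a smooth density on $(0,\eta)$. This turns $\tau_b\rho$ into a smooth function, so $|\langle\rho,h\rangle|\le C\|h\|_{s'}$. The bound extends to all test functions on $J'$, by subtracting a multiple of one fixed density. For $s>1$, duality gives $\rho\in L^s(J')$. Since $\eta$ was arbitrary, this case is complete.

Finally, let $s=1$ and $\hat\Gamma=\Gamma$. Now $B_x$ contains every small $v$ with $g_v(\Gamma(x))=0$. So two subgradients at $x$ differ by a multiple of $h\mapsto g_h(\Gamma(x))$. If some $x\in W'$ has two distinct subgradients, (4) shows that $\psi$ is a finite measure on $J'$. Then $\rho$ has bounded variation there, and we are done.

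Otherwise, $\xi_i(h)=-\int L(\theta_i,y)h(y)\,dy$. A differentiable convex function in finite dimensions has a continuous gradient, so $r\mapsto\int L(r,y)h(y)\,dy$ is continuous on $\Gamma(D)$ for each $h\in X$. The limit in (6) is therefore
$$\int\big(L(\theta(t),y)-L(\theta(t'),y)\big)h(y)\,dy.$$
Modulo constants, the functions $L(r,\cdot)$ with $r\in\Gamma(D)$ are bounded in $L^1(J)$, by (4). They depend measurably on $r$, because $L^1(J)$ is separable and test functions determine its norm. The averages over $a$ and $b$ in (7) are thus Bochner integrals in $L^1(J')$. Hence $\rho\in L^1(J')$. ∎

### Proof of Theorem 3

Write $F_P(r)=E_PL(r,Y)$. The hypothesis makes $\Theta$ continuous along segments, so its range is an interval. We first recall the standard order sensitivity argument (Nau 1985). Suppose $\Theta(P)\le z<z'=\Theta(P')$. Some mixture of $P$ and $P'$ has value $z$ and so strictly prefers $z$ to $z'$, while $P'$ prefers $z'$. Hence $F_P(z)<F_P(z')$. Symmetrically, $F_P$ is strictly decreasing to the left of $\Theta(P)$.

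Fix $[a,b]$ in the interior of the range, and $Q$ with $\Theta(Q)>b$. Let $\mu$ be the Stieltjes measure of $-F_Q$ on $(a,b)$. It charges every subinterval.

Let $t$ be small, $a\le z<z'\le b$, and $\Theta(P)\le z-t$. The mixture of $P$ with weight $t/K$ on $Q$ has value at most $z$. Order sensitivity for that mixture gives
$$F_P(z')-F_P(z)\ge(t/K)\,\mu((z,z')).\tag{8}$$

Set $L(r,\cdot)=0$ for $r$ outside $[a,b]$, and define
$$S_{u,t}(y)=\frac1t\int_0^t\big(L(u+w,y)-L(u-w,y)\big)\,dw .$$
As an operator in $u$, this has Fourier multiplier of modulus $2(1-\cos t\omega)/|t\omega|$. Plancherel's theorem gives
$$\int_0^\infty\!\!\int\|S_{u,t}\|_{L^2(\nu)}^2\,du\,\frac{dt}t<\infty.\tag{9}$$

Let $r$ lie in the middle third of $[a,b]$, let $|u-r|<t/4$, and put $\mu_t(r)=\mu((r-t/4,r+t/4))$. If $\Theta(P)\le r-3t$, then (8) gives $E_PS_{u,t}\ge t\mu_t(r)/(2K)$. If $\Theta(P)\ge r+3t$, then $E_PS_{u,t}\le0$. Apply Chebyshev's inequality to the sample mean of $S_{u,t}$, and average the resulting bound over $u$:
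$$t^3\big(N(r,3t)-1\big)\,\frac{\mu_t(r)}t\le\frac C{t\,\mu_t(r)}\int_{|u-r|<t/4}\|S_{u,t}\|_{L^2(\nu)}^2\,du .$$

Splitting the interval $|r-u|<t/4$ at $u$ shows that $\int_{|r-u|<t/4}d\mu(r)/\mu_t(r)\le2$. By (9), the left side is therefore integrable against $d\mu(r)\,dt$ for small $t$. By the differentiation theorem for measures, $\liminf_{t\to0}\mu_t(r)/t>0$ for $\mu$-almost every $r$. Hence $\int_0^1t^3N(r,t)\,dt<\infty$ for some $r\in[a,b]$. Since $[a,b]$ was arbitrary, such $r$ are dense. ∎
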